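# How many eigenpairs determine a diffusion tensor? Generic counts and the critical sampling lag

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the generator eigenpairs that, together with the invariant density, determine the tensor of a reversible, conormally reflected diffusion on a bounded smooth domain in $\mathbb R^d$, $d\ge2$. Put $p=d(d+1)/2$. In every smooth model, any $p-1$ eigenpairs are shared by a segment of other tensors. For an open dense set of smooth models, the first $p+1$ nonconstant eigenpairs determine the tensor by a local differential formula, with conditional Hölder stability up to the boundary. On the same set, the first $p$ determine an analytic tensor among analytic tensors. For analytic domains and coefficients the generic count is therefore exactly $p$. In the smooth class it is $p$ or $p+1$, and we do not decide which.

The count governs how slowly the process may be sampled. Take $N$ stationary observations at a lag $\Delta_N$, bounded below, with $\Delta_N/\log N\to\tau$, and let $\gamma_k$ be the $k$th nonzero eigenvalue. In the analytic class, a generic tensor is consistently estimable if $2\gamma_p\tau<1$, and is asymptotically indistinguishable from other analytic tensors if $2\gamma_p\tau>1$. For generic smooth models with $2\gamma_{p+1}\tau<1$, a data-driven fit of $p+1$ empirical eigenpairs converges in every $C^l$ norm at rate $N^{-1/2+\gamma_{p+1}\tau+\varepsilon}$.

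## 1 Problem, model and contribution

A scalar diffusion is determined by its invariant density and one eigenpair [4]. The spectral estimator of Gobet, Hoffmann and Reiß rests on this fact [5]. Reiß asked for a matrix-valued version, without fixing the number of eigenpairs to retain [2]. The note [1] obtains consistency by retaining all positive empirical modes. We ask how many are needed. This matters statistically, because the $k$th mode enters the data with weight $e^{-\gamma_k\Delta}$, so that at a long lag only the first few modes are visible.

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and connected with $C^\infty$ boundary and normal $\mathbf n$. A *model* is a pair $(S,\mu)$ of $C^\infty(\overline D)$ fields, with $S$ symmetric positive definite, $\mu>0$ and $\int_D\mu=1$. The set $\mathcal M$ of models carries the $C^\infty$ topology. "Analytic" means real analytic in a neighborhood of $\overline D$.

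The generator is $L=\mu^{-1}\operatorname{div}(S\nabla\,\cdot)$ with conormal reflection. The eigenvalues $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$ of $-L$ and the real $L^2(\mu)$-orthonormal eigenfunctions satisfy
$$
\operatorname{div}(S\nabla u_k)=-\gamma_k\mu u_k\ \text{ in }D,\qquad \mathbf n\cdot S\nabla u_k=0\ \text{ on }\partial D. \tag{1}
$$
The constant mode is never counted. For a map $u=(u_1,\dots,u_K)$ and a symmetric field $H$, write
$$
R_uH=\big(\operatorname{div}(H\nabla u_k)\big)_{k\le K},\qquad p=d(d+1)/2 .
$$

The pointwise fit in [1] treats $\operatorname{div}S$ as a separate unknown. Its excitation matrix is therefore singular unless at least $p+d$ modes are used, and the proof there gives no bound on the number that suffices. We show that generically the first $p+1$ suffice, that the first $p$ suffice among analytic tensors, and that $p-1$ never do. We then turn these counts into thresholds for the lag.

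The main difficulty is that the $u_k$ cannot be chosen. They solve equations with common coefficients and are selected by a global minimization, so genericity results for arbitrary maps do not apply to them. Section 5 overcomes this.

**Established foundations and scope.** Hansen and Scheinkman identify a reversible generator from its whole transition operator [3]. Crommelin and Vanden-Eijnden proposed fitting tensors to finitely many eigenpairs [6]. For scalar diffusivities, Nickl obtains stability from the first eigenvalue under a hot-spots type condition [7]. Alberti, Barnes, Jambhale and Nickl remove that condition, using a number of eigenpairs that depends on the domain and on a priori bounds [8]. The closest deterministic result is that of Bal and Uhlmann [9]. Under nondegeneracy conditions they recover a general elliptic operator, up to gauge, from $d(d+3)/2$ solutions with chosen boundary values. We know of no earlier count for the leading eigenpairs of a full tensor, or of the resulting lag threshold.

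Several tools are borrowed. Up to a constant factor, the adjoint of $R_u$ is the linearized isometric embedding operator, and $p$ is the Janet dimension. The reduction of operator identities to linear algebra on jets, followed by a dimension count, is Gromov's [10, §2.3.8]; see [11, 12] for non-free immersions. Generic eigenfunctions were studied by Uhlenbeck [13]. Analytic continuation of a spectral property around codimension-two crossings follows [14, 15], and the degeneration to a subdomain follows [16]. The covariance bound and the symmetrized empirical operator are taken from [1].

We use the following standard facts.

- **(E1)** One has $\gamma_k\asymp k^{2/d}$ and $\|u_k\|_{H^2}\le C(1+\gamma_k)$, locally uniformly in the model. Each $\|u_k\|_{C^l(\overline D)}$ grows at most polynomially in $k$. The heat kernel is positive on $\overline D\times\overline D$.
- **(E2)** If the boundary, coefficients and data are analytic, solutions of the Dirichlet and conormal problems are analytic [17, Ch. 8].
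- **(E3)** An eigenfunction cannot vanish on a nonempty open set.
- **(E4)** A simple eigenpair, with values in $\mathbb R\times C^l(\overline D)$, depends continuously on the model, and real analytically on finite-dimensional affine families of models. This follows from Schauder theory and the implicit function theorem.

## 2 The retained count and the empirical estimators

**Theorem 1 (Eigenpair count).**

(a) *For every model and any $p-1$ of its eigenpairs, there is a nonzero smooth symmetric field $H$, vanishing on $\partial D$, such that these are also eigenpairs of $(S+tH,\mu)$ for all small $t$. If $\partial D$, $S$ and $\mu$ are analytic, $H$ can be chosen analytic.*

*There is an open dense set $\mathcal G\subset\mathcal M$ on which $\gamma_1<\dots<\gamma_{p+2}$ and the following two statements hold.*

(b) *Let $u=(u_1,\dots,u_{p+1})$. In global coordinates depending only on $D$, and outside a closed null set, $S(x)$ is a universal rational function of $\gamma_1,\dots,\gamma_{p+1}$ and the derivatives of $\mu$ and $u$ at $x$ of order at most $pd+2$. If a locally integrable symmetric field $A$ satisfies $R_uA=R_uS$ on an open subset of $D$, then $A=S$ almost everywhere there. For every $l$ and $\theta\in(0,1)$ there are $M$ and $C$, depending on the model, such that all smooth symmetric $H$ satisfy*
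$$
\|H\|_{C^l(\overline D)}\le C\,\|R_uH\|_{L^2(D)}^{1-\theta}\,\|H\|_{C^M(\overline D)}^{\theta}. \tag{2}
$$

(c) *If a smooth symmetric field $A$ satisfies (1) in place of $S$ for $1\le k\le p$, then $A-S$ vanishes to infinite order on a nonempty open part of $\partial D$. In particular, if $A$ and $S$ are analytic, then $A=S$.*

Polynomial models are dense in $\mathcal M$. Hence $\mathcal G$ also contains a relatively open dense subset of the analytic models.

Now observe the stationary process at $Y_n=X_{n\Delta_N}$, $0\le n\le N$. The lag is known and satisfies
$$
\Delta_N\ge\Delta_0>0,\qquad \Delta_N/\log N\to\tau\in[0,\infty). \tag{3}
$$
A fixed lag has $\tau=0$. Both $S$ and $\mu$ are unknown.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2(D)$ consisting of polynomials, obtained by orthonormalizing the monomials in order of degree. Put $t_{ij}=ij\,N^{-1/2}\log N$ and
$$
\hat c_{ij}=\frac1{2N}\sum_{n=0}^{N-1}\big[e_i(Y_n)e_j(Y_{n+1})+e_j(Y_n)e_i(Y_{n+1})\big],\qquad
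\hat q=\sum_{i,j\le N}\hat c_{ij}\mathbf 1_{\{|\hat c_{ij}|>2t_{ij}\}}\,e_i\otimes e_j .
$$
Set $\hat\mu(x)=\int_D\hat q(x,y)\,dy$. Let $\hat T$ be the operator on $L^2(D)$ with kernel $\hat q(x,y)/\sqrt{\hat\mu(x)\hat\mu(y)}$. For a retained count $K$, let $\hat\kappa_0>\dots>\hat\kappa_K$ be its largest eigenvalues, with unit eigenfunctions $\hat\phi_k$. Define
$$
\hat u_k=\hat\phi_k/\sqrt{\hat\mu},\qquad \hat\gamma_k=-\Delta_N^{-1}\log\hat\kappa_k,\qquad \hat\delta=N^{-1/2}/\hat\kappa_K,
$$
$$
\hat J(A)=\sum_{k=1}^K\|\operatorname{div}(A\nabla\hat u_k)+\hat\gamma_k\hat\mu\hat u_k\|_{L^2(D)}^2,\qquad
\hat J_\partial(A)=\hat J(A)+\sum_{k=1}^K\|\mathbf n\cdot A\nabla\hat u_k\|^2_{L^2(\partial D)} .
$$

*The smooth fit* uses $K=p+1$. For $1\le n\le N$, minimize $\hat J(A)+\hat\delta^2\|A\|_{L^2}^2$ over symmetric fields with entries in $\operatorname{span}(e_1,\dots,e_n)$. Call the minimum $V_n$. Let $\hat n$ be the least minimizer of $n(V_n+\hat\delta^2)$, and let $\hat S$ be the corresponding field.

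*The analytic fit* uses $K=p$. For an integer $B\ge1$, let $\mathcal A_B$ be the set of symmetric fields with $\|\partial^\alpha A\|_\infty\le B^{|\alpha|+1}\alpha!$ for all $\alpha$. These sets are compact in $C^\infty(\overline D)$, and their union is the set of analytic fields. Fix a dense sequence in each. Take the least $B\le N$ whose sequence has a member with $\hat J_\partial<\hat\delta$, and let $\hat S^{\rm an}$ be the first such member.

An estimator returns the identity if $\hat\mu$ is not positive on $\overline D$, if the eigenvalues used are not positive and simple, or if its search fails. The criteria do not depend on the signs of the $\hat\phi_k$, so both estimators are measurable. Neither uses $\tau$ or any bound on the model.

**Theorem 2 (Critical lag).** *Assume (3).*

(a) *Take any model, and let $H$ be given by Theorem 1(a) for its first $p-1$ eigenpairs. Let $\mathbb P_{N,t}$ be the law of the data under $(S+tH,\mu)$. If $2\gamma_p\tau>1$, then $\|\mathbb P_{N,t}-\mathbb P_{N,0}\|_{\rm TV}\to0$ for every sufficiently small fixed $t$. If $2\gamma_p\tau\le1$, the same holds with $t=N^{-1/2+\gamma_p\tau-\varepsilon}$, for every $\varepsilon>0$.*

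(b) *If $(S,\mu)\in\mathcal G$ and $2\gamma_{p+1}\tau<1$, then for all $l$ and $\varepsilon>0$,*
$$
\|\hat S-S\|_{C^l(\overline D)}+\|\hat\mu-\mu\|_{C^l(\overline D)}=O_{\mathbb P}\big(N^{-1/2+\gamma_{p+1}\tau+\varepsilon}\big).
$$

(c) *If $(S,\mu)\in\mathcal G$, $S$ is analytic and $2\gamma_p\tau<1$, then $\hat S^{\rm an}\to S$ in probability in every $C^l(\overline D)$.*

Thus, for generic analytic models on an analytic domain, the critical lag is $\log N/(2\gamma_{d(d+1)/2})$ to first order. Parts (b) and (c) carry over to the covariance $2S/\mu$ and the drift $(\operatorname{div}S)/\mu$.

## 3 Eigenpair convergence from the dependent observations

Let $q$ be the density of $(Y_0,Y_1)$, with coefficients $c_{ij}$ in the basis $e_i\otimes e_j$. Let $E_N$ be the event that $|\hat c_{ij}-c_{ij}|\le t_{ij}$ for all $i,j\le N$. We write $a_N\preceq b_N$ if, for every $\varepsilon>0$, one has $a_N\le C_\varepsilon N^\varepsilon b_N$ on $E_N$ for all large $N$. The constants are deterministic and may depend on the model.

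**Lemma 3 (Leading empirical eigenpairs).** *Suppose $\gamma_1<\dots<\gamma_{K+1}$ and $2\gamma_K\tau<1$. Put $\delta_N=N^{-1/2}e^{\gamma_K\Delta_N}=N^{-1/2+\gamma_K\tau+o(1)}$. Then $\mathbb P(E_N)\to1$ and, with suitable signs, for all $l$ and $1\le k\le K$,*
$$
|\hat\delta/\delta_N-1|+|\hat\gamma_k-\gamma_k|+\|\hat\mu-\mu\|_{C^l}+\|\hat u_k-u_k\|_{C^l}\preceq\delta_N .
$$

*Proof.* We have $q(x,y)=\mu(x)\mu(y)\sum_ke^{-\gamma_k\Delta_N}u_k(x)u_k(y)$. By (E1), this is bounded in every $C^l$ norm, uniformly in $N$. Jackson's theorem gives $|c_{ij}|\le C_M(ij)^{-M}$ for every $M$. The Markov and Nikolskii inequalities for polynomials show that $\|e_j\|_{C^l}$ grows at most polynomially in $j$.

Let $Z_n$ be a centered square-integrable function of $(Y_n,Y_{n+1})$. Conditioning on $Y_1$ and $Y_n$ gives
$$
|\operatorname{Cov}(Z_0,Z_n)|\le e^{-\gamma_1\Delta_0(n-1)}\operatorname{Var}Z_0,\qquad n\ge1,
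$$
as in [1, §3]. Since $q$ is bounded, $\operatorname{Var}\hat c_{ij}\le C/N$. Chebyshev's inequality yields $\mathbb P(E_N^c)\le C(\log N)^{-2}\sum_{i,j}(ij)^{-2}\to0$.

On $E_N$, for large $N$, each coefficient of $\hat q-q$ has modulus at most
$$
3\min(|c_{ij}|,t_{ij})\le3|c_{ij}|^\varepsilon t_{ij}^{1-\varepsilon}.
$$
Summation gives $\|\hat q-q\|_{C^l}+\|\hat\mu-\mu\|_{C^l}\preceq N^{-1/2}$. The same bound holds for the kernel of $\hat T-T$, where $T$ has kernel $q(x,y)/\sqrt{\mu(x)\mu(y)}$.

The eigenpairs of $T$ are $\kappa_k=e^{-\gamma_k\Delta_N}$ and $\phi_k=\sqrt\mu\,u_k$. For $0\le k\le K$ we have $\kappa_k-\kappa_{k+1}\ge c\kappa_K$. The Weyl and Davis–Kahan inequalities give
$$
|\hat\kappa_k/\kappa_k-1|+\|\hat\phi_k-\phi_k\|_{L^2}\preceq\delta_N .
$$
The identity $\hat\phi_k=\hat\kappa_k^{-1}\hat T\hat\phi_k$ gives $\|\hat\phi_k\|_{C^M}\le C_MN^{1/2}$ for every $M$. By interpolation, $\|\hat\phi_k-\phi_k\|_{C^l}\preceq\delta_N^{1-\theta}N^{\theta/2}\le\delta_NN^\theta$ for every $\theta\in(0,1)$. All the assertions follow. ∎

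## 4 Deterministic reconstruction from finitely many equations

Write $j^nf(x)$ for the derivatives of $f$ at $x$ of order at most $n$. A scalar function has $b_n=\binom{n+d}{d}$ of them, and $b_n/b_{n-1}=1+d/n$. We identify symmetric matrices with $\mathbb R^p$.

**Lemma 4 (Invisible perturbations).** *If $K<p$ and $u\in C^\infty(\overline D;\mathbb R^K)$, then $R_uH=0$ for some nonzero symmetric $H\in C_c^\infty(D)$. If $u$ and $\partial D$ are analytic, there is also a nonzero analytic solution vanishing on $\partial D$.*

*Proof.* The formal adjoint $R_u^*$ is a $p\times K$ matrix of first-order operators. We seek a row $Q=\sum_{|\alpha|\le n}a_\alpha(x)\partial^\alpha$ of length $p$ with $QR_u^*=0$. The coefficients $a=(a_\alpha)$ are not differentiated in this product. The condition is therefore a linear algebraic system $W(x)a(x)=0$, with $Kb_{n+1}$ equations and $pb_n$ unknowns. Fix $n$ with $Kb_{n+1}<pb_n$.

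Let $\rho<pb_n$ be the largest rank of $W(x)$ on $D$. Choose a $\rho\times\rho$ submatrix whose determinant is not identically zero, and adjoin one more column. The signed maximal minors of the resulting matrix, completed by zeros, form a vector $a(x)\not\equiv0$. Each entry of $Wa$ is a determinant of size $\rho+1$ formed from rows of $W$, so it vanishes.

We obtain $Q\ne0$ with $R_uQ^*=0$, whose coefficients are polynomials in derivatives of $u$. Take $H=Q^*\varphi$ for a test function with $Q^*\varphi\ne0$.

In the analytic case, let $\psi$ solve $-\operatorname{div}\nabla\psi=1$ with zero boundary values. It is positive in $D$, and analytic by (E2). The operator $g\mapsto Q^*(\psi^{n+1}g)$ is nonzero, and its coefficients are analytic and vanish on $\partial D$. Apply it to a polynomial that it does not annihilate. ∎

**Proposition 5 (Elimination identity).** *Let $K=p+1$ and $r=pd+2$. There are a nonzero polynomial $F$ and matrix polynomials $Q_\alpha$, depending only on $d$, such that*
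$$
F(j^ru)\,H=\sum_{|\alpha|\le r-2}Q_\alpha(j^ru)\,\partial^\alpha R_uH \tag{4}
$$
*for every smooth $\mathbb R^K$-valued map $u$ and every symmetric distribution $H$. The polynomial $F$ is homogeneous in the jet of each component $u_k$.*

*Proof.* Work at $x=0$, and put $z=j^ru(0)\in\mathbb R^{Kb_r}$ and $\zeta=j^{r-1}H(0)\in\mathbb R^{pb_{r-1}}$. Then $j^{r-2}(R_uH)(0)=W(z)\zeta$, where each row of the matrix $W(z)$ is linear in the jet of one $u_k$. Write $E\zeta=H(0)$.

Fix $\zeta$ with $E\zeta\ne0$. We claim that the linear map $z\mapsto W(z)\zeta$ is onto. For a homogeneous polynomial $v$ of degree $n+2$,
$$
\operatorname{div}(H\nabla v)=\sum_{i,j}H_{ij}(0)\partial_{ij}v+O(|x|^{n+1}).
$$
The leading operator maps onto the homogeneous polynomials of degree $n$. Indeed, for the inner product $\langle f,g\rangle=f(\partial)g(0)$, its adjoint is multiplication by a nonzero quadratic form, which is injective. Solving degree by degree proves the claim.

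Consequently $\{(z,\zeta):W(z)\zeta=0,\ E\zeta\ne0\}$ is a manifold of dimension $pb_{r-1}+Kb_r-Kb_{r-2}$. This is less than $Kb_r$, because
$$
\frac{b_{r-1}}{b_{r-2}}=1+\frac d{pd+1}<\frac Kp .
$$
Its projection to $z$-space is thus a null set. For almost every $z$ we have $\ker W(z)\subset\ker E$, so adjoining the rows of $E$ does not raise the rank of $W(z)$. The same is then true over the field of rational functions of $z$.

Let $F$ be a minor of $W$ of the largest size that is not identically zero. Cramer's rule gives $FE=QW$ for a polynomial matrix $Q$. This is (4), as an identity between differential operators with smooth coefficients. Homogeneity follows from the form of the rows. ∎

**Lemma 6 (Stability).** *If $f=F(j^ru)$ has no zero of infinite order in $\overline D$, then $\{f=0\}$ is a null set and (2) holds.*

*Proof.* Each zero lies in one of the countably many hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. This proves the first assertion.

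At every point there is a $k$ such that $\partial_e^kf\ne0$ for a dense set of directions $e$. At boundary points choose such a direction pointing strictly inward. Compactness gives $n$, $c>0$ and $h_0\in(0,1]$ with the following property. From each $x\in\overline D$ starts a segment in $\overline D$, of length $h_0$ and some direction $e$, along which $|\partial_e^kf|\ge c$ for some $k\le n$.

Fix $M\ge r$ and $h\le h_0$. Divide the initial piece of length $h$ into $2M$ equal intervals. A $k$th finite difference shows that each contains a point where $|f|\ge c_Mh^n$. Choose such points in alternate intervals. Lagrange interpolation of $H$ at these $M$ points, which are $h/(2M)$-separated, gives
$$
|H(x)|\le C\big(h^{-n}\|fH\|_\infty+h^M\|H\|_{C^M}\big).
$$
By (4), $\|fH\|_\infty\le C\|R_uH\|_{C^{r-2}}\le C\|H\|_{C^M}$. Optimizing $h$ yields
$$
\|H\|_\infty\le C\|R_uH\|_{C^{r-2}}^{M/(M+n)}\|H\|_{C^M}^{n/(M+n)} .
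$$
Interpolate $\|H\|_{C^l}$ between $C^0$ and $C^M$, and $\|R_uH\|_{C^{r-2}}$ between $L^2$ and $C^{M-1}$. This gives (2) with an exponent $\theta$ that tends to zero as $M\to\infty$. Larger exponents follow from $\|R_uH\|_{L^2}\le C\|H\|_{C^M}$. ∎

With only $p$ equations, the boundary condition takes the place of the missing one. For $u=(u_1,\dots,u_p)$ put $\Gamma u=(\gamma_ku_k)_{k\le p}$. In local coordinates $x_1,\dots,x_{d-1}$ on $\partial D$, consider the $p$ vectors
$$
\Gamma u,\qquad\partial_iu\ \ (i<d),\qquad\partial_{ij}u\ \ (i\le j<d)\qquad\text{in }\mathbb R^p . \tag{5}
$$
Their linear independence does not depend on the coordinates.

**Lemma 7 (Boundary determination).** *If the vectors (5) are independent at some boundary point, then the conclusion of Theorem 1(c) holds.*

*Proof.* The weak form of (1) is preserved by changes of coordinates, with $S$ transforming as a tensor density and $\mu$ as a density. Choose coordinates $(x',t)$, $t=x_d$, in which $D$ is locally $\{t>0\}$ and $\partial_t$ is the conormal direction of $S$ at $t=0$. Then $\partial_tu=0$ there.

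At $t=0$, equation (1) expresses $S_{dd}\partial_t^2u+\mu\Gamma u$ through tangential derivatives of order one and two. Hence $\partial_t^2u$, $\partial_iu$ and $\partial_{ij}u$ ($i\le j$) are independent on a boundary patch. Here and below, $i,j<d$.

The difference $H=A-S$ satisfies $R_uH=0$. Its boundary condition reads $\sum_iH_{di}\partial_iu=0$, so $H_{di}=0$ at $t=0$. Thus the following expansions hold for $n=0$:
$$
H_{dd}=a(x')t^n+O(t^{n+1}),\quad H_{ij}=\beta_{ij}(x')t^n+O(t^{n+1}),\quad H_{di}=c_i(x')t^{n+1}+O(t^{n+2}).
$$
If they hold for some $n$, the coefficient of $t^n$ in $R_uH=0$ is
$$
(n+1)a\,\partial_t^2u+\sum_{i,j}\beta_{ij}\partial_{ij}u+\sum_j\Big((n+1)c_j+\sum_i\partial_i\beta_{ij}\Big)\partial_ju=0 .
$$
Independence gives $a=0$ and $\beta=0$ on the patch, and then $c=0$. So the expansions hold for $n+1$. By induction $H$ vanishes to infinite order on the patch. If $H$ is analytic, it vanishes on the connected set $D$. ∎

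## 5 Generic excitation by the leading eigenfunctions

We verify the hypotheses of Lemmas 6 and 7 for generic models. Approximating a defining function by a polynomial gives a smooth diffeomorphism of $\overline D$ onto the closure of a domain with analytic boundary. Fix one such map, the identity if possible, and use it as coordinates throughout this section.

We also drop the normalization of $\mu$. Multiplying $S$ and $\mu$ by a common constant only rescales the eigenfunctions, which affects none of the conditions below.

Two cases are treated together.

- In the *interior case*, $K=p+1$, $x_0\in D$ is fixed, and $\Phi=F(j^ru(x_0))$.
- In the *boundary case*, $K=p$, $x_0\in\partial D$ is fixed, and $\Phi$ is the determinant of (5) at $x_0$.

In both cases $\Phi$ is homogeneous in each $u_k$. Thus $\Phi^2$ is a well-defined function on the open set $\mathcal M_K=\{\gamma_1<\dots<\gamma_{K+1}\}$.

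Call $\partial^\alpha u_k(x_0)$ a *free derivative* if $|\alpha|\le r$ and $\alpha_d\le1$ in the interior case, or if it is tangential of order at most two in the boundary case. In the boundary case, $\Phi$ is a nonzero polynomial in the eigenvalues and free derivatives.

In the interior case, the differentiated equation (1) determines the other derivatives recursively whenever $S_{dd}(x_0)\ne0$. So $\Phi=\tilde F(\omega)$ for a rational function $\tilde F$ of
$$
\omega=\big(\gamma_1,\dots,\gamma_K,\ j^{r-1}S(x_0),\ j^{r-2}\mu(x_0),\ \text{free derivatives}\big),
$$
whose denominator is a power of $S_{dd}(x_0)$.

**Lemma 8 (Compatibility with the equations).** *The rational function $\tilde F$ is not identically zero.*

*Proof.* It suffices to find one $\omega$ with $S_{dd}(x_0)\ne0$ and $\tilde F(\omega)\neq0$. No positivity is required. Take all $\gamma_k=1$. Choose a polynomial map $u$ such that $F(j^ru(x_0))\ne0$ and the $p+1$ vectors $u$, $\partial_ju$ ($j\le d$), $\partial_{ij}u$ ($i\le j<d$) are independent at $x_0$. Each condition excludes only a proper algebraic set of jets.

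Regard $R_uS+\mu u=0$ as an equation for $(S,\mu)$:
$$
\mu u+\sum_{i,j<d}S_{ij}\partial_{ij}u+\sum_{j\le d}(\operatorname{div}S)_j\partial_ju=-S_{dd}\partial_{dd}u-2\sum_{i<d}S_{id}\partial_{id}u .
$$
Expand the right side in the chosen basis. The equation then prescribes $\mu$, the $S_{ij}$ with $i,j<d$, and $\operatorname{div}S$ as linear functions of $\sigma=(S_{jd})_{j\le d}$, with coefficients analytic near $x_0$.

Since $(\operatorname{div}S)_j=\partial_d\sigma_j+\sum_{i<d}\partial_iS_{ij}$, this is a Cauchy–Kovalevskaya system for $\sigma$. Solve it with $\sigma=(0,\dots,0,1)$ on the hyperplane $\{x_d=\text{const}\}$ through $x_0$. The jets of the solution give the required $\omega$. ∎

The next lemma is the central step. On a box, perturbing the density far from $x_0$ moves the eigenvalues and all free derivatives independently.

**Lemma 9 (An example on a box).** *Let $B=\prod_i(0,a_i)$, with the $a_i^{-2}$ linearly independent over $\mathbb Q$. Let $x_0$ lie in $B$ in the interior case, and in the open face $\{x_d=0\}$ in the boundary case. There is a smooth model on $B$, equal to $(I,1)$ near $\partial B$, with $\gamma_1<\dots<\gamma_{K+1}$ and $\Phi\ne0$.*

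*Proof.* The model $(I,1)$ has simple spectrum, and its eigenfunctions are products of cosines. Put $\Xi=-\mathrm i\nabla$. Under the perturbation $\mu=1+t\nu$ with $\nu\in C_c^\infty(B\setminus\{x_0\})$, the first variations satisfy
$$
\dot\gamma_k=-\gamma_k\int_B\nu u_k^2,\qquad(\gamma_k-|\Xi|^2)\dot u_k=-\gamma_k\nu u_k-\dot\gamma_ku_k . \tag{6}
$$
We claim that these variations, together with rescalings of the $u_k$, span the whole space of eigenvalues and free derivatives.

A linear functional annihilating all of them has the form $\sum_{k=1}^K(\langle T_k,\dot u_k\rangle+c_k\dot\gamma_k)$. Here $T_k=P_k(\Xi)\delta_{x_0}$, and the polynomial $P_k$ has degree at most one in $\xi_d$ (degree zero in the boundary case). The rescalings give $\langle T_k,u_k\rangle=0$. We must show that all $P_k$ and $c_k$ vanish.

Extend functions by even reflection to the torus $\prod_i\mathbb R/2a_i\mathbb Z$, and let $\tilde T_k$ be the sum of the $2^d$ reflections of $T_k$. Near $x_0$ it equals $T_k$ in the interior case and $2T_k$ in the boundary case. Expansion in cosines gives a unique even distribution $w_k$ with
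$$
(\gamma_k-|\Xi|^2)w_k=\tilde T_k,\qquad\langle w_k,u_k\rangle=0 .
$$
It is smooth away from the images of $x_0$. By (6), $\langle T_k,\dot u_k\rangle=-\gamma_k\int_B\nu u_kw_k$. Since $\nu$ is arbitrary,
$$
\sum_{k=1}^K\gamma_k(w_k+c_ku_k)u_k=0\qquad\text{on }B\setminus\{x_0\}. \tag{7}
$$
By evenness and continuity, this holds in a punctured neighborhood of $x_0$ in the torus.

Let $\mathcal N$ be the space of germs at $x_0$ that are the sum of a smooth function and a distribution supported at $x_0$. It is closed under differentiation and under multiplication by smooth functions. By (7), $\sum_k\gamma_kw_ku_k\in\mathcal N$.

Write $u_k=\sum_{\eta\in\Lambda_k}\beta_\eta e^{\mathrm i\eta\cdot x}$ with all $\beta_\eta\ne0$. Since $|\eta|^2=\gamma_k$ on $\Lambda_k$, the finite sets $\Lambda_k$ are disjoint. Put $\pi_\eta(\xi)=|\xi-\eta|^2-|\eta|^2$. For $\eta\in\Lambda_k$,
$$
\pi_\eta(\Xi)\big(e^{\mathrm i\eta\cdot x}w_k\big)=-e^{\mathrm i\eta\cdot x}\tilde T_k\in\mathcal N .
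$$
Fix $k$ and $\eta\in\Lambda_k$. Let $\Pi$ be the product of the $\pi_{\eta'}$ over all other $\eta'\in\Lambda_1\cup\dots\cup\Lambda_K$. Applying $\Pi(\Xi)$ to $\sum_j\gamma_jw_ju_j$ removes every exponential term but one, modulo $\mathcal N$. Therefore
$$
\Pi(\Xi+\eta)w_k=g+P(\Xi)\delta_{x_0}
$$
near $x_0$, for a smooth $g$ and a polynomial $P$.

Apply $\gamma_k-|\Xi|^2$ and compare the parts supported at $x_0$. It follows that $|\xi|^2-\gamma_k$ divides $\Pi(\xi+\eta)P_k(\xi)$. This quadratic is irreducible over $\mathbb C$, because $d\ge2$ and $\gamma_k\ne0$. It is not proportional to any factor $|\xi+\eta-\eta'|^2-|\eta'|^2$ of $\Pi(\xi+\eta)$, since each of these has a nonzero linear term. So it divides $P_k$, and the bound on the degree in $\xi_d$ forces $P_k=0$.

Now all $w_k$ vanish, and (7) becomes $\sum_kc_k\gamma_ku_k^2=0$. The functions $\cos^2(n\pi s/a_i)$, $n\ge0$, are linearly independent, and hence so are their tensor products. Thus all $c_k$ vanish, which proves the claim.

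In the interior case, perturbations of $(S,\mu)$ supported near $x_0$ vary the coefficient jets arbitrarily, while the perturbations above leave those jets fixed. Together they span all directions of $\omega$.

In either case, therefore, some finite-dimensional family of perturbations and rescalings maps submersively to the arguments of $\Phi$ at the unperturbed model. This map is smooth, as one sees by working with even functions on the torus. Its image contains an open set, on which $\Phi$ cannot vanish identically; in the interior case this uses Lemma 8. Rescaling does not affect whether $\Phi$ vanishes, and small perturbations keep $\gamma_1,\dots,\gamma_{K+1}$ distinct. ∎

**Lemma 10 (An example on $D$).** *In both cases, some model in $\mathcal M_K$ has $\Phi\ne0$.*

*Proof.* In the interior case place a small box $B\Subset D$ around $x_0$. In the boundary case place it in a flattening chart, with one face on $\partial D$. Lemma 9 gives a model $(S_B,\mu_B)$ on $B$, which extends to a neighborhood of $\overline B$.

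Choose smooth cutoffs $0\le\chi_\epsilon\le1$, supported in that neighborhood and equal to one on $\overline B$, with $\operatorname{vol}(\operatorname{supp}\chi_\epsilon\setminus B)\le e^{-1/\epsilon}$. Put
$$
S_\epsilon=\chi_\epsilon S_B+(1-\chi_\epsilon)\epsilon I,\qquad\mu_\epsilon=\chi_\epsilon\mu_B+(1-\chi_\epsilon)\epsilon^2 .
$$
For each fixed $\varphi\in H^1(D)$, the energy and mass of $\varphi$ on $D\setminus B$ tend to zero with $\epsilon$. Extending the eigenfunctions of $B$ to $H^1(D)$ and using the min–max principle gives $\limsup\gamma_k^\epsilon\le\gamma_k^B$.

The normalized eigenfunctions $u_k^\epsilon$ are thus bounded in $H^1(B)$. Poincaré's inequality gives $\|u_k^\epsilon\|^2_{H^1(D)}\le C/\epsilon$. By the Hölder and Sobolev inequalities, for some $c>0$,
$$
\int_{D\setminus B}(u_k^\epsilon)^2\mu_\epsilon\le C(\epsilon^2+e^{-c/\epsilon})/\epsilon\to0 .
$$
Along a subsequence, the eigenvalues converge, and the restrictions of $u_0^\epsilon,\dots,u^\epsilon_{K+1}$ converge weakly in $H^1(B)$ and strongly in $L^2(B)$ to an orthonormal family. Test the weak equation with a fixed $\varphi$. The contributions of $D\setminus B$ tend to zero by Cauchy–Schwarz, so the limits are eigenfunctions of $B$.

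The upper bound on the eigenvalues now forces $\gamma_k^\epsilon\to\gamma_k^B$ for $k\le K+1$, and $u_k^\epsilon\to\pm u_k^B$ for $k\le K$. Near $x_0$, the coefficients and any boundary condition are independent of $\epsilon$. Local elliptic estimates give convergence of all derivatives at $x_0$. A sufficiently small $\epsilon$ in the subsequence gives the example. ∎

**Proposition 11 (Generic excitation).** *In both cases, $\{m\in\mathcal M_K:\Phi(m)\ne0\}$ is open and dense.*

*Proof.* Openness follows from (E4). Let $m_0$ be any model, and let $m_1$ be the example of Lemma 10.

Consider the products $vw$ of two normalized eigenfunctions of a model $m$ on the segment $[m_0,m_1]$, with a common eigenvalue at most $\gamma_{K+1}(m)$. These products form a compact subset of $L^1(D)$, which does not contain zero by (E3). Hence there are finitely many smooth functions $\nu_i$ such that every product has $\int\nu_ivw\ne0$ for some $i$.

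Take the finite-dimensional affine space generated by the segment and the directions $(0,\nu_i)$. By compactness of normalized eigenfunctions with bounded eigenvalues, the same property holds on a convex open neighborhood $U$ of the segment in this space.

The relatively closed set $U\setminus\mathcal M_K$ is the union of the strata
$$
\Sigma_{j,n}=\{\gamma_{j-1}<\gamma_j=\dots=\gamma_{j+n-1}<\gamma_{j+n}\},\qquad1\le j\le K,\quad n\ge2 .
$$
Near $m\in\Sigma_{j,n}$, the $n$ clustered eigenvalues are those of a smooth symmetric $n\times n$ matrix function $G$ with $G(m)=\gamma_jI$ [18, Ch. VII]. Its derivative at $m$ in the direction $(0,\nu)$ is $-\gamma_j\big(\int\nu v_av_b\big)_{a,b}$, where $(v_a)$ is an orthonormal basis of the eigenspace.

Every nontrivial combination of $v_1v_2$ and $v_1^2-v_2^2$ is a product of two nonzero real eigenfunctions. Thus $G_{12}$ and $G_{11}-G_{22}$ have independent differentials at $m$. Both vanish on $\Sigma_{j,n}$ near $m$.

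It follows that $U\setminus\mathcal M_K$ is covered by countably many submanifolds of codimension two. Hence $U\cap\mathcal M_K$ is connected and dense in $U$. On this set $\Phi^2$ is real analytic by (E4), and it is nonzero at $m_1$. It is therefore nonzero at points arbitrarily close to $m_0$. ∎

## 6 Proofs of the count and the lag threshold

*Proof of Theorem 1.* Part (a) follows from Lemma 4 and (E2). The boundary condition is preserved because $H=0$ on $\partial D$.

Use the coordinates of Section 5. Let $\mathcal G$ consist of the models in $\mathcal M_{p+1}$ for which $f=F(j^ru)$ has no zero of infinite order in $\overline D$, and the vectors (5) are independent at some boundary point. By compactness, the first condition says that $\sum_{|\alpha|\le n}|\partial^\alpha f|>0$ on $\overline D$ for some $n$. So $\mathcal G$ is open, by (E4).

The two sets of Proposition 11 intersect in an open dense set, in which polynomial models are dense. For such a model, $f$ is analytic by (E2) and nonzero at a point, so it has no zero of infinite order. Hence $\mathcal G$ is dense.

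On $\mathcal G$, identity (4) with $H=S$ gives the reconstruction formula
$$
S=-\frac1{F(j^ru)}\sum_{|\alpha|\le r-2}Q_\alpha(j^ru)\,\partial^\alpha\big(\gamma_k\mu u_k\big)_{k\le p+1}\qquad\text{where }f\ne0 .
$$
If $R_uA=R_uS$ on an open set, (4) gives $f\,(A-S)=0$ there. Lemma 6 completes (b), since uniqueness and (2) are invariant under smooth changes of coordinates. Part (c) is Lemma 7. ∎

*Proof of Theorem 2(a).* The models $(S,\mu)$ and $(S+tH,\mu)$ share the eigenpairs with indices $0,\dots,p-1$. On the orthogonal complement of these eigenfunctions, let $(\gamma_i',u_i')_{i\ge p}$ be the ordered eigenpairs of the second model. The min–max principle gives $|\gamma_i'/\gamma_i-1|\le C|t|$.

Let $k$ and $k'$ be the two transition densities with respect to $\mu$, at lag $\Delta=\Delta_N$. Then
$$
\|k'-k\|^2_{L^2(\mu\otimes\mu)}=\sum_{i,j\ge p}\big(e^{-\gamma_i'\Delta}-e^{-\gamma_j\Delta}\big)^2\langle u_i',u_j\rangle_\mu^2 .
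$$
The weak equations, with $H=0$ on $\partial D$, give
$$
(\gamma_i'-\gamma_j)\langle u_i',u_j\rangle_\mu=-t\int u_i'\operatorname{div}(H\nabla u_j)=-t\int u_j\operatorname{div}(H\nabla u_i').
$$
Use $|e^{-a\Delta}-e^{-b\Delta}|\le\Delta|a-b|e^{-\Delta\min(a,b)}$. For the terms with $\gamma_i'\ge\gamma_j$, sum over $i$ by Bessel's inequality. For the others, sum over $j$. By (E1), for small $t$ and $\Delta\ge\Delta_0$,
$$
\|k'-k\|^2\le Ct^2\Delta^2\sum_{j\ge p}\big(\gamma_j^2e^{-2\gamma_j\Delta}+\gamma_j'^2e^{-2\gamma'_j\Delta}\big)\le Ct^2\Delta^2e^{-2(1-C|t|)\gamma_p\Delta}.
$$

Positivity of the heat kernel and the semigroup property give $k\ge c>0$ for all $\Delta\ge\Delta_0$. Both chains start from $\mu$. The chain rule for relative entropy and its chi-square bound therefore give
$$
\operatorname{KL}(\mathbb P_{N,t}\,\|\,\mathbb P_{N,0})\le CNt^2\Delta_N^2e^{-2(1-C|t|)\gamma_p\Delta_N}.
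$$
The right side tends to zero in both stated regimes. Pinsker's inequality concludes the proof. ∎

*Proof of Theorem 2(b).* Apply Lemma 3 with $K=p+1$. For $\varepsilon\in(0,1)$ and $n=\lceil N^\varepsilon\rceil$, the projection of $S$ onto the first $n$ basis functions is within $O(N^{-1})$ of $S$ in $C^1$. Hence $V_n\preceq\delta_N^2$. Since $\varepsilon$ is arbitrary, the definition of $\hat n$ gives $\hat n(V_{\hat n}+\hat\delta^2)\preceq\delta_N^2$. Therefore
$$
\hat n\preceq1,\qquad\|\hat S\|_{L^2}\preceq1,\qquad\hat J(\hat S)\preceq\delta_N^2 .
$$
The polynomial growth of $\|e_j\|_{C^M}$ then gives $\|\hat S\|_{C^M}\preceq1$ for every $M$. The $k$th component of $R_u(\hat S-S)$ equals
$$
\big[\operatorname{div}(\hat S\nabla\hat u_k)+\hat\gamma_k\hat\mu\hat u_k\big]+\operatorname{div}\big(\hat S\nabla(u_k-\hat u_k)\big)+\big[\gamma_k\mu u_k-\hat\gamma_k\hat\mu\hat u_k\big].
$$
So $\|R_u(\hat S-S)\|_{L^2}\preceq\delta_N$. By (2), $\|\hat S-S\|_{C^l}\preceq\delta_N^{1-\theta}$ for every $\theta\in(0,1)$. This is the asserted rate. ∎

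*Proof of Theorem 2(c).* Apply Lemma 3 with $K=p$, and choose $B_0$ with $S\in\mathcal A_{B_0}$. We have $\hat J_\partial(S)\preceq\delta_N^2$, and $\delta_N$ decays polynomially. So $\hat J_\partial(S)<\hat\delta$ on $E_N$ for large $N$. The search then succeeds, with $\hat S^{\rm an}\in\mathcal A_{B_0}$ and $\hat J_\partial(\hat S^{\rm an})<\hat\delta\to0$.

On $E_N$, the criterion $\hat J_\partial$ converges to its population version $J_\partial$ uniformly on $\mathcal A_{B_0}$. The function $J_\partial$ is continuous on this compact set. By Theorem 1(c), its only zero there is $S$. Hence $\hat S^{\rm an}\to S$ in every $C^l(\overline D)$, in probability. ∎

## 7 Sharpness and limits

**Genericity is needed.** On the unit ball take $\mu$ constant and $S_a=I+a(|x|^2I-xx^{\mathsf T})$, $a\ge0$. Then $\operatorname{div}(S_a\nabla\,\cdot)$ is the Laplacian plus $a$ times the spherical Laplacian. The radial eigenpairs do not depend on $a$, and all other eigenvalues are at least $a(d-1)/\mu$. For any $K$, all sufficiently large $a$ therefore give the same first $K$ eigenpairs. No fixed number of leading eigenpairs works for every model.

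**The elimination identity needs $p+1$ functions.** Repeat the proof of Lemma 8 with $K=p$, omitting the term $\mu u$. For almost every jet of $u$, it gives a local solution of $R_uH=0$ with $H(x_0)\ne0$. So no identity of the form (4), of any order, holds with $K=p$ and $F\ne0$.

**What is not proved.** We do not know whether the first $p$ eigenpairs generically determine $S$ among all smooth tensors. In the smooth class, consistency for $1/(2\gamma_{p+1})\le\tau\le1/(2\gamma_p)$ therefore remains open, as does the gap between the exponents in Theorem 2(a) and (b). In the analytic class, consistency is left open only at $2\gamma_p\tau=1$. All constants depend on the model, and no numerical performance is claimed.

**AI use and review status.** This paper was derived and written by an AI system. It has not been refereed or checked by a proof assistant.

## References

[1] Unrefereed preprint on a consistent spectral-equation estimator for smooth diffusion tensors observed at a fixed lag. This is the note from which the present work starts; its title and author were not available to us.

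[2] M. Reiß, with J. Chorowski, E. Gobet and M. Hoffmann, contribution to Oberwolfach Report 24/2017, 1507–1509. Cited as described in [1].

[3] L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, *Econometrica* 63 (1995).

[4] L. P. Hansen, J. A. Scheinkman and N. Touzi, Spectral methods for identifying scalar diffusions, *J. Econometrics* 86 (1998).

[5] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004).

[6] D. Crommelin and E. Vanden-Eijnden, Reconstruction of diffusions using spectral data from timeseries, *Commun. Math. Sci.* 4 (2006).

[7] R. Nickl, Consistent inference for diffusions from low frequency measurements, *Ann. Statist.* 52 (2024).

[8] G. S. Alberti, D. Barnes, A. Jambhale and R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, arXiv:2410.19393.

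[9] G. Bal and G. Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, *Comm. Pure Appl. Math.* 66 (2013).

[10] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[11] G. D'Ambra and A. Loi, Non-free isometric immersions of Riemannian manifolds, *Geom. Dedicata* 127 (2007).

[12] R. De Leo, Proof of a Gromov conjecture on the infinitesimal invertibility of the metric inducing operators, arXiv:1711.01709.

[13] K. Uhlenbeck, Generic properties of eigenfunctions, *Amer. J. Math.* 98 (1976).

[14] M. Teytel, How rare are multiple eigenvalues?, *Comm. Pure Appl. Math.* 52 (1999).

[15] Y. Privat and M. Sigalotti, The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent, *ESAIM Control Optim. Calc. Var.* 16 (2010).

[16] Y. Colin de Verdière, Sur la multiplicité de la première valeur propre non nulle du Laplacien, *Comment. Math. Helv.* 61 (1986).

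[17] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. III, Springer, 1973.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
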